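\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\title{Approximate PSD factorizations of noisy matrices:\\ the trade-off between accuracy and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

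\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that fits $r\times r$ positive semidefinite factors to an arbitrary matrix $M$. Its largest entrywise error is at most $c$ times the optimum, plus $\epsilon\|M\|_\infty$. It runs in linear time when $r$ and $\epsilon$ are fixed, and it answers a question of Basu, Dinitz and Li. For $c\ge4$, the running time is doubly exponential in $(r^2/c^2)\log c+\log r$. Under the Exponential Time Hypothesis this is optimal apart from the factor $\log c$, for all ratios up to order $r/\sqrt{\log r}$. We also show that $3$ is the best constant ratio achievable in polynomial time for every fixed $r$, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Let $\Sym^r$ be the space of real symmetric $r\times r$ matrices and $\Sym^r_+$ its positive semidefinite (PSD) cone. A {\em PSD factorization of size $r$} of an $n\times m$ matrix $M$ consists of matrices $A_1,\dots,A_n,B_1,\dots,B_m\in\Sym^r_+$ with $M_{ij}=\ip{A_i}{B_j}$. The least possible $r$ is the {\em PSD rank} of $M$. These factorizations describe semidefinite lifts of polytopes~\cite{GPT}, and they describe quantum models of experimental data~\cite{Stark}; see the survey~\cite{survey}. Measured data seldom factor exactly, which leads to the following problem.
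\begin{quote}
Given $M$ and $r$, find $A_i,B_j\in\Sym^r_+$ that minimize the {\em error} $\max_{i,j}|M_{ij}-\ip{A_i}{B_j}|$.
\end{quote}
We denote the minimum by $\opt_r(M)$, and we write $\|M\|_\infty=\max_{i,j}|M_{ij}|$.

Earlier algorithms address the noiseless case $\opt_r(M)=0$. Their model is the work of Arora et al.~\cite{AGKM} and Moitra~\cite{Moitra} on nonnegative factorizations of fixed size. Gouveia, Robinson and Thomas~\cite{GRT} showed how to test for PSD rank $r$ when the ordinary rank is $\binom{r+1}2$. Basu, Dinitz and Li~\cite{BDL} showed that a matrix of PSD rank $r$ can be factored with error $\epsilon\|M\|_\infty$ in time polynomial in $n$ and $m$. The degree of their polynomial grows with $1/\epsilon$ and is doubly exponential in $r^2$. Shitov~\cite{Shitov18} later proved that PSD rank at most $r$ can be recognized exactly in polynomial time for each fixed $r$. When $r$ is part of the input, that problem is complete for the existential theory of the reals~\cite{Shitov17}.

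These algorithms need the input to have small ordinary rank, and an arbitrarily small perturbation can destroy that property. Basu, Dinitz and Li asked whether noise can be tolerated.

\begin{question}[\cite{BDL}]\label{q:noise}
Fix $r$ and $\epsilon$. If $\opt_r(M)\le\epsilon\|M\|_\infty$, can factors of size $r$ with error $O(\epsilon)\|M\|_\infty$ be found in polynomial time?
\end{question}

Our main result answers this question. It makes no assumption on $M$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given $M\in\Q^{n\times m}$ with entries of bit length at most $b$, integers $r\ge1$ and $3\le c\le 3r$, and $\epsilon\in(0,1/2]$, computes rational $A_i,B_j\in\Sym^r_+$ with
\begin{equation}\label{eq:goal}
\max_{i,j}|M_{ij}-\ip{A_i}{B_j}|\ \le\ c\cdot\opt_r(M)+\epsilon\|M\|_\infty .
\end{equation}
It can be implemented within either of the time bounds
\[
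\text{\rm(a)}\quad 2^{T}\,\epsilon^{-O(r^4)}\,nm\,\poly(b),
\qquad\qquad
\text{\rm(b)}\quad 2^{T}\,(n+m)^{O(r^4)}\poly(b,\log(1/\epsilon)),
\]
where $T=\poly(r)\,c^{O(r^2/c^2)}$ for $c\ge4$, and $T=(2r)^{O(r^2)}$ for $c=3$. When $c=3$, the coefficient of $\opt_r(M)$ is in fact at most $3-1/(r^2+r+1)$.
\end{theorem}

In the noiseless case we may take $c=3r$. We then obtain the guarantee of~\cite{BDL} in time $2^{\poly(r)}\epsilon^{-O(r^4)}nm\poly(b)$, which is linear in the number of entries. Bound (b) also yields a polynomial time $3$-approximation with no additive term for each fixed $r$ (Corollary~\ref{cor:relative}). Deciding whether the optimum is zero, as in~\cite{Shitov18}, is a special case.

For constant $c$, Theorem~\ref{thm:main} is doubly exponential in $r^2$. For $c$ of order $r$, it is singly exponential in $\poly(r)$. We show that essentially this whole trade-off is forced. Recall that the Exponential Time Hypothesis (ETH)~\cite{IP} rules out solving 3SAT in time subexponential in the number of variables.

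\begin{theorem}\label{thm:eth}
Assume ETH. There is an absolute constant $a>0$ with the following property. Let $c=c(r)$ be a nondecreasing positive integer function, computable in time $\poly(r)$, with $c\le ar/\sqrt{\log r}$ for large $r$. Then no algorithm achieves~\eqref{eq:goal} for all $r$, all $\epsilon$ and all nonnegative $M$ in time
\[
O\Big((L/\epsilon)^{2^{a r^2/c^2}}\Big),
\]
where $L$ is the length of the input.
\end{theorem}

Thus, for every constant $c\ge4$, the optimal dependence on $r$ is $2^{2^{\Theta(r^2)}}$. Also, time $(L/\epsilon)^{\poly(r)}$ suffices for ratio $O(r)$ but not for ratio $o(r/\sqrt{\log r})$. Our last result explains why the trade-off starts at $3$.

\begin{theorem}\label{thm:three}
There is an absolute constant $a>0$ such that, for every sufficiently large fixed $r$, it is NP-hard to distinguish $\opt_r(M)\le1$ from $\opt_r(M)\ge3-r^{-a}$. This holds for nonnegative matrices with $\|M\|_\infty\le r^{O(1)}$.
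\end{theorem}

Since these matrices have bounded entries, for each constant $c<3$ it is NP-hard to achieve~\eqref{eq:goal} for some fixed $r$ and $\epsilon$.

We know of no earlier polynomial time algorithm with a bounded ratio for $\opt_r$ at general fixed $r$. The closest results concern ordinary rank. There, Chierichetti et al.~\cite{Chierichetti} obtain a ratio linear in the rank for the maximum norm, and Gillis and Shitov~\cite{GS} prove that the exact problem is NP-hard at rank one. Ban et al.~\cite{Ban} obtain ratio $3+\epsilon$ in the entrywise $\ell_p$ norm for finite $p>2$; see~\cite{ABH} for recent progress. Those algorithms do not produce PSD factors. A doubly exponential lower bound was previously known for Boolean rank~\cite{CIK}.

\subsection{Technical overview}

We subtract a crude low rank approximation from $M$ and search for a low rank correction, as in~\cite{MW}. In units of the optimal error the correction is bounded, so it can be discretized. The difficulty is that the corrected matrix must have PSD rank at most $r$. We express this requirement through one unknown matrix $\Pi$ with $O(r^4)$ entries. Once $\Pi$ is fixed, the requirement becomes a separate convex constraint on each row and each column. We enumerate $\Pi$ on a grid for (a), and through sign conditions for (b). The use of a bounded number of real unknowns follows the exact algorithms~\cite{AGKM,Moitra,GRT,Shitov18}.

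What remains is to choose factors from the convex hulls of short lists. We branch on a column that cannot yet be fitted, in the manner of core-set algorithms for clustering~\cite{BHI}. The ratio $3$ comes from the triangle inequality, as it does in~\cite{Ban}. For larger ratios we bound the depth of the search by passing to tensor powers, a device that Barvinok~\cite{Barvinok} used to approximate convex bodies by polytopes.

For the lower bounds, we show that additional rows and columns can impose arbitrary linear equations on the factors, at the cost of a constant factor in their size. The starting point is the rigidity of factorizations of an identity matrix, which Stark~\cite{Stark} also uses. We then encode $2^{\Omega(r^2/c^2)}$ Boolean variables by orthogonal matrices with small pairwise inner products.

\subsection{Model of computation}

Inputs and outputs are rational, and arithmetic is charged by its bit cost. For the linear bound (a), we use a random access machine on which operations with row and column indices take constant time. We may assume that $\epsilon$ is a power of $1/2$. All implied constants are absolute, and logarithms are to base $2$.

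\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, $\ip{A}{B}=\tr(A^TB)$, and $\|\cdot\|_{sp}$ for the spectral norm. A matrix of PSD rank at most $r$ has rank at most $r(r+1)/2$. For an invertible $G$, replacing all row factors $A$ by $GAG^T$ and all column factors $B$ by $G^{-T}BG^{-1}$ preserves their inner products. We call this a {\em change of basis}.

\begin{theorem}[Bri\"et, Dadush and Pokutta~\cite{BDP}]\label{thm:rescale}
A matrix $N$ of PSD rank at most $r$ has a PSD factorization of size $r$ whose factors all have spectral norm at most $\sqrt{r\|N\|_\infty}$.
\end{theorem}

By compactness, it follows that $\opt_r(M)$ is attained. We need two standard algorithms from real algebraic geometry.

\begin{theorem}[{\cite[Chapters 13 and 14]{BPR}}]\label{thm:rag}
Consider $s\ge2$ integer polynomials in $\ell$ variables, of degree at most $\Delta\ge2$, with coefficients of bit length at most $b$.
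\begin{enumerate}
\item A block of existential quantifiers can be eliminated from a formula in the signs of these polynomials. The time is $(s\Delta)^{O(\ell^2)}$ times a polynomial in $b$ and the length of the formula. The number and the degrees of the resulting polynomials are at most $(s\Delta)^{O(\ell^2)}$.
\item In time $(s\Delta)^{O(\ell)}\poly(b)$ one can list $(s\Delta)^{O(\ell)}$ rational points such that every realizable sign vector of the polynomials is realized within distance $2^{-b}$ of a listed point.
\end{enumerate}
\end{theorem}

The following is a classical consequence of Helly's theorem.

\begin{prop}\label{prop:center}
Every finite nonempty $X\subseteq\Q^D$ has a {\em center}: a point $\hat x$ such that, for each $x\in X$, there is $x'\in\conv X$ with $\hat x=(x+Dx')/(D+1)$. A rational center, written as a convex combination of $X$, can be found in polynomial time.
\end{prop}

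\begin{proof}
Consider the convex sets $(x+D\conv X)/(D+1)$ for $x\in X$. Any $D+1$ of them, with repetitions allowed, contain the mean of the corresponding $D+1$ points. By Helly's theorem all of them have a common point. Finding one is a linear program.
\end{proof}

\section{Factorizations from finite lists}\label{sec:lists}

Throughout this section $D\ge2$, $R\ge1$ and $\alpha=2D/(D+1)$. Our algorithm will reduce to the following theorem, whose running time is governed by a geometric quantity.

\begin{definition}
Let $\lambda>1$. A sequence $y_1,\dots,y_\ell\in[-R,R]^D$ is {\em $\lambda$-escaping} if there are $f_1,\dots,f_\ell\in[-2R,2R]^D$ such that $|f_t\cdot y_t|>\lambda$ for all $t$, and $|f_t\cdot y_s|\le1$ for all $s<t$.
\end{definition}

\begin{theorem}\label{thm:lists}
Suppose we are given sets $X_1,\dots,X_n,Y_1,\dots,Y_m\subseteq[-R,R]^D$ of at most $\Lambda$ points each, an $n\times m$ matrix $E$, and numbers $\beta\ge1$ and $\lambda>1$, all rational with bit length at most $b$. Let $\ell$ be a given upper bound on the length of $\lambda$-escaping sequences. There is an algorithm with running time $(\Lambda+1)^{\ell}\poly(\Lambda,\ell,D,b)\,nm$ and the following guarantee. If some $x_i^*\in X_i$, $y_j^*\in Y_j$ satisfy $|E_{ij}-x_i^*\cdot y_j^*|\le\beta$ for all $i,j$, then it finds explicit convex combinations $\hat x_i\in\conv X_i$ and points $\hat y_j\in Y_j$ with
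\begin{equation}\label{eq:fit}
|E_{ij}-\hat x_i\cdot\hat y_j|\le(1+\alpha\lambda)\beta\qquad\text{for all }i,j.
\end{equation}
\end{theorem}

We first give two bounds on $\ell$, one for small $\lambda$ and one for large $\lambda$.

\begin{lemma}\label{lem:small}
For $0<\xi\le1$, a $(1+\xi)$-escaping sequence has length at most $(3/\xi)^D D\log(2DR^2)$.
\end{lemma}

\begin{proof}
Let $P_0=\{y:\|y\|_\infty\le1/(2DR)\}$ and $P_t=\conv(P_{t-1}\cup\{y_t\})$. Then $|f_t\cdot y|\le1$ on $P_{t-1}$. Put $\sigma=\xi/3$. On the subset $(1-\sigma)y_t+\sigma P_{t-1}$ of $P_t$ we have
\[
|f_t\cdot y|>(1-\sigma)(1+\xi)-\sigma\ge1 .
\]
This subset is therefore disjoint from $P_{t-1}$. So each step multiplies the volume by at least $1+\sigma^D\ge2^{\sigma^D}$. All the $P_t$ lie in $[-R,R]^D$, whose volume is $(2DR^2)^D$ times that of $P_0$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\lambda\ge7$ and $k=\lceil49D/\lambda^2\rceil$. A $\lambda$-escaping sequence has length at most $k\lambda^{2k}\log(4DR^2)$.
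\end{lemma}

\begin{proof}
The symmetric tensors of order $k$ over $\R^D$ form a Euclidean space of dimension $\nu=\binom{D+k-1}{k}\ge2$. We have
\[
\nu\le\big(e(1+D/k)\big)^k\le(2e\lambda^2/49)^k\le\lambda^{2k}/8 .
\]
Regard $\bar y_t=y_t^{\otimes k}$ and $\bar f_t=f_t^{\otimes k}$ as vectors in $\R^\nu$, so that $\bar f_t\cdot\bar y_s=(f_t\cdot y_s)^k$. Their squared lengths are at most $\omega=(4DR^2)^k$. Let $G_t$ maximize the determinant over
\[
\conv\{\omega^{-1}I,\ \bar y_1\bar y_1^T,\dots,\bar y_t\bar y_t^T\}.
\]
Then $G_{t-1}$ is positive definite and $\bar f_t^TG_{t-1}\bar f_t\le1$. By Cauchy--Schwarz,
\[
\bar y_t^TG_{t-1}^{-1}\bar y_t\ge(\bar f_t\cdot\bar y_t)^2\ge\lambda^{2k}\ge8\nu .
\]
Consequently
\[
\det G_t\ge\det\Big(\big(1-\tfrac1\nu\big)G_{t-1}+\tfrac1\nu\bar y_t\bar y_t^T\Big)
\ge\big(1-\tfrac1\nu\big)^\nu\Big(1+\frac{8\nu}{\nu-1}\Big)\det G_{t-1}\ge2\det G_{t-1}.
\]
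All these determinants lie between $\omega^{-\nu}$ and $\omega^\nu$, so the length is at most $2\nu\log\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
We search a tree of depth $\ell$. A node is a sequence $S$ of guesses $(j,y)$ with $y\in Y_j$, and the root is the empty sequence. At node $S$ we compute
\[
X_i(S)=\{x\in X_i:\ |E_{ij}-x\cdot y|\le\beta\text{ for all }(j,y)\in S\}.
\]
If one of these sets is empty, we abandon the node. Otherwise let $\hat x_i$ be a center of $X_i(S)$. For each column $j$, we look for $\hat y_j\in Y_j$ satisfying~\eqref{eq:fit} for all $i$. If every column has one, we stop. If not, we pick a column $j$ that has none. Unless the depth is already $\ell$, we create one child for each guess $(j,y)$ with $y\in Y_j$. This takes the claimed time.

Follow the path on which every guess has the form $(j,y_j^*)$. Along it $x_i^*\in X_i(S)$, so no node is abandoned. By the definition of a center, $x_i^*-\hat x_i=\frac\alpha2(x_i^*-x')$ for some $x'\in\conv X_i(S)$. For $(j,y_j^*)\in S$, both $x_i^*\cdot y_j^*$ and $x'\cdot y_j^*$ are within $\beta$ of $E_{ij}$. Hence
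\[
|(x_i^*-\hat x_i)\cdot y_j^*|\le\alpha\beta\qquad\text{for all $i$ and all }(j,y_j^*)\in S.
\]
If the node picks a column $j'$, then $y_{j'}^*$ violates~\eqref{eq:fit} in some row $i$, and so $|(x_i^*-\hat x_i)\cdot y_{j'}^*|>\alpha\lambda\beta$. The vectors $(x_i^*-\hat x_i)/(\alpha\beta)\in[-2R,2R]^D$ thus certify that the points $y^*_{j'}$ picked along the path form a $\lambda$-escaping sequence. There cannot be $\ell+1$ of them, so the search succeeds.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We may assume $\|M\|_\infty=1$. Write $\opt=\opt_r(M)$, and note that $\opt\le1$. Set
\[
d=\frac{r(r+1)}2,\qquad D=2d,\qquad R=(d+1)4^d+1,\qquad q=d+D+r^2,\qquad \delta=\frac1{24(D+1)},
\]
and let $\K=\{A\in\Sym^r:0\preceq A\preceq RI\}$. The crude approximation comes from Gaussian elimination with complete pivoting. Estimates of this kind are known~\cite{CKM}.

\begin{lemma}\label{lem:crude}
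In time $\poly(r,b)\,nm$ one can compute rational $u_i,v_j\in[-R,R]^d$ with $|M_{ij}-u_i\cdot v_j|\le(R-1)\opt$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $M^0=M$. Let $p_t=M^t_{i_tj_t}$ be an entry of $M^t$ of largest absolute value, and put $M^{t+1}_{ij}=M^t_{ij}-M^t_{ij_t}M^t_{i_tj}/p_t$. Compute $p_0,\dots,p_d$, stopping early if one of them vanishes, and choose $t$ with $|p_t|$ least. Let $u_i=(M^s_{ij_s})_{s<t}$ and $v_j=(M^s_{i_sj}/p_s)_{s<t}$, padded with zeros. Their entries are at most $2^d$ in absolute value, and $\max_{i,j}|M_{ij}-u_i\cdot v_j|=|p_t|$. The entries of each $M^s$ are ratios of minors of $M$ of order at most $d+1$, which bounds their bit length.

Suppose $p_t\ne0$. The submatrix $G$ of $M$ on the $d+1$ pivot rows and columns equals $G_1\Diag(p_0,\dots,p_d)G_2$, where $G_1,G_2$ are unit triangular with entries in $[-1,1]$. The inverses of $G_1,G_2$ have absolute row sums at most $2^d$. Hence $\|Gz\|_\infty\ge4^{-d}|p_t|\|z\|_\infty$ for all $z$. The same submatrix of an optimal approximation is singular. A nonzero $z$ in its kernel satisfies $\|Gz\|_\infty\le(d+1)\opt\|z\|_\infty$. Thus $|p_t|\le(R-1)\opt$.
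\end{proof}

Let $\eta\in[0,2]$ be a guess for $\opt$. For $x,y\in[-R,R]^D$ and $A,B\in\K$, define the vectors
\[
z_i(x,A)=(u_i,\ \eta x,\ A),\qquad w_j(y,B)=(v_j,\ y,\ -B)
\]
in $\R^q$, where a matrix is read as a list of $r^2$ entries. Both vectors have $\ell_1$ norm at most $2Rq$. Abbreviating them by $z$ and $w$, for every $q\times q$ matrix $\Pi$ we have
\begin{equation}\label{eq:couple}
u_i\cdot v_j+\eta\,x\cdot y-\ip AB\ =\ z\cdot w\ =\ (z-\Pi z)\cdot w+z\cdot\Pi^Tw .
\end{equation}
The left side therefore vanishes if $\Pi z=z$ and $\Pi^Tw=0$. The first condition involves only the row, and the second only the column. The next lemma shows that an optimal factorization can be described in this way.

\begin{lemma}\label{lem:couple}
If $\eta\ge\opt$, there are $x_i,y_j\in[-R,R]^D$, $A_i,B_j\in\K$ and $\Pi\in[-1,1]^{q\times q}$ such that, for all $i,j$,
\[
\Pi z_i(x_i,A_i)=z_i(x_i,A_i),\qquad \Pi^Tw_j(y_j,B_j)=0,\qquad |M_{ij}-u_i\cdot v_j-\eta\,x_i\cdot y_j|\le\eta .
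\]
\end{lemma}

\begin{proof}
An optimal approximation has entries at most $2$, so by Theorem~\ref{thm:rescale} it has factors $A_i,B_j\in\K$. The matrix $Z_{ij}=\ip{A_i}{B_j}-u_i\cdot v_j$ has rank at most $D$, and $\|Z\|_\infty\le R\eta$. If $Z=0$, take $x_i=y_j=0$. Otherwise choose, among the columns of $Z$, a basis of its column space of maximum volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. This gives $Z_{ij}=\eta\,x_i\cdot y_j$ with $\|x_i\|_\infty\le R$ and $\|y_j\|_\infty\le1$.

Now each $z_i(x_i,A_i)$ is orthogonal to each $w_j(y_j,B_j)$. Take $\Pi$ to be the orthogonal projection onto the span of the vectors $z_i(x_i,A_i)$.
\end{proof}

Next we discretize. Let $\eta>0$ be rational and put $\gamma=\delta\eta/(8Rq)$. Divide $[-R,R]^D$ into closed cubes of side $\delta/(2DR)$, called {\em cells}. There are $\Lambda=(4DR^2/\delta)^D=2^{\poly(r)}$ of them. Moving $x$ and $y$ within their cells changes $x\cdot y$ by at most $\delta$. For a cell $\Omega$, define the {\em defects}
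\[
\varphi_{i,\Omega}(\Pi)=\min_{x\in\Omega,\,A\in\K}\|(I-\Pi)z_i(x,A)\|_\infty,\qquad
\psi_{j,\Omega}(\Pi)=\min_{y\in\Omega,\,B\in\K}\|\Pi^Tw_j(y,B)\|_\infty .
\]

\begin{lemma}\label{lem:candidates}
One can compute a set $\mathcal P$ of rational matrices with the following property. For each $\Pi\in[-1,1]^{q\times q}$ there is $\Pi'\in\mathcal P$ such that every defect that vanishes at $\Pi$ is at most $\gamma$ at $\Pi'$. We can achieve either
\[
|\mathcal P|\le2^{\poly(r)}(2/\eta)^{O(r^4)}\qquad\text{or}\qquad|\mathcal P|\le2^{\poly(r)}(n+m)^{O(r^4)} .
\]
The time obeys the same bound, multiplied by a polynomial in $b$ and the bit length of $\eta$.
\end{lemma}

\begin{proof}
If $\|\Pi-\Pi'\|_\infty\le\gamma/(2Rq)$, then each defect changes by at most $\gamma$ between $\Pi$ and $\Pi'$. A grid with this spacing gives the first bound, since $q^2=O(r^4)$.

For the second bound, note that $A\in\K$ if and only if $A=GG^T$ and $RI-A=G'G'^T$ for some $r\times r$ matrices $G,G'$. So the vanishing of a given defect is an existential formula in $\Pi$, with $O(r^2)$ quantified variables and $O(r^2)$ polynomials of degree at most two. Eliminate the quantifiers from each of these $(n+m)\Lambda$ formulas separately. We obtain $(n+m)2^{\poly(r)}$ polynomials of degree $2^{\poly(r)}$ in the $q^2$ entries of $\Pi$, whose signs determine which defects vanish. Apply the second part of Theorem~\ref{thm:rag} to them with accuracy $\gamma/(2Rq)$. For every $\Pi$, some listed point is this close to a matrix with the same vanishing defects as $\Pi$.
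\end{proof}

We can now state the algorithm. Put $\lambda=1+1/(4D)$ if $c=3$, and $\lambda=c/3$ if $c\ge4$. Compute $u_i,v_j$ by Lemma~\ref{lem:crude}. For each $\eta=(\epsilon/c)(1+\delta)^s\le2$ with $s=0,1,\dots$, and each $\Pi'$ in the corresponding set $\mathcal P$, perform the following steps.

\begin{enumerate}
\item For each row $i$ and cell $\Omega$, find a rational pair $(x,A)\in\Omega\times\K$ with
\[
\|(I-\Pi')z_i(x,A)\|_\infty\le\varphi_{i,\Omega}(\Pi')+\gamma .
\]
If the left side is at most $2\gamma$, put $x$ in a list $X_i$ and store $A$ with it. Build lists $Y_j$, with stored matrices $B$, in the same way.
\item Run the algorithm of Theorem~\ref{thm:lists} on these lists, with $E_{ij}=(M_{ij}-u_i\cdot v_j)/\eta$ and $\beta=1+\delta$.
\item If it succeeds, form $\hat A_i$ from the stored matrices using the convex coefficients of $\hat x_i$. Let $\hat B_j$ be the matrix stored with $\hat y_j$.
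\end{enumerate}
The output is the factorization of least error found in Step 3. Its factors are rational and PSD.

\paragraph{Error.}
Consider the least $\eta\ge\opt$ that is tried. It satisfies $\eta\le(1+\delta)\opt+\epsilon/c$. Take $\Pi,x_i,y_j$ from Lemma~\ref{lem:couple}, and the corresponding $\Pi'$ from Lemma~\ref{lem:candidates}. Step 1 keeps a point from a cell containing $x_i$ for every $i$, and from a cell containing $y_j$ for every $j$. These points fit $E$ with error at most $1+\delta$, so Step 2 succeeds.

By~\eqref{eq:couple}, any stored pairs $(x,A)$ for row $i$ and $(y,B)$ for column $j$ satisfy
\[
|u_i\cdot v_j+\eta\,x\cdot y-\ip AB|\le2\cdot2\gamma\cdot2Rq=\delta\eta .
\]
This inequality is preserved under convex combinations of the pairs $(x,A)$. With $\alpha=2D/(D+1)$ as before, we get
\[
|M_{ij}-\ip{\hat A_i}{\hat B_j}|\le(1+\alpha\lambda)(1+\delta)\eta+\delta\eta
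\le\rho\,(\opt+\epsilon/c),\qquad\text{where }\rho=(1+\alpha\lambda)(1+\delta)^3 .
\]
Here $(1+\delta)^3\le1+4\delta\le19/18$. If $c\ge4$, then $\rho\le\frac{11c}{12}\cdot\frac{19}{18}<c$. If $c=3$, then $1+\alpha\lambda=3-\frac3{2(D+1)}$, so $\rho\le3-\frac3{2(D+1)}+12\delta=3-\frac1{D+1}$. This proves both error bounds.

\paragraph{Running time.}
Each problem in Step 1 minimizes an explicit convex piecewise linear function over $\Omega\times\K$. This body has known inner and outer balls and a polynomial time separation procedure. The ellipsoid method~\cite{GLS} therefore solves the problem to accuracy $\gamma$ in time polynomial in $r$ and the bit length of the data. We run it on a slightly shrunken copy of the body, so that its output is exactly feasible.

In Step 2, Lemma~\ref{lem:small} allows depth $(2r)^{O(r^2)}$ when $c=3$. With $\xi=1/3$, it allows depth $2^{O(r^2)}$ when $4\le c<21$. For $21\le c\le3r$, Lemma~\ref{lem:large} allows depth $\poly(r)\,c^{O(r^2/c^2)}$. Since $\Lambda=2^{\poly(r)}$, one pass through Steps 1--3 costs $2^Tnm$ times a polynomial in the bit length of the numbers involved, with $T$ as in the theorem. There are $\poly(r)\log(1/\epsilon)$ values of $\eta$, each of bit length $\poly(r,\log(1/\epsilon))$. The two choices in Lemma~\ref{lem:candidates} now give (a) and (b). \qed

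\subsection{Removing the additive term}

\begin{corollary}\label{cor:relative}
For each fixed $r$ there is a polynomial time algorithm that either correctly reports $\opt_r(M)=0$, or returns rational factors in $\Sym^r_+$ with error at most $3\opt_r(M)$.
\end{corollary}

\begin{proof}
Keep the notation above, and let $e_0=\max_{i,j}|M_{ij}-u_i\cdot v_j|$. Let $H$ be the set of $\eta\in[0,1]$ for which there is a matrix $\Pi$ with the following property. For each $i$ the equation $\Pi z_i(x,A)=z_i(x,A)$ has a solution in $[-R,R]^D\times\K$, and so does the equation $\Pi^Tw_j(y,B)=0$ for each $j$.

Lemma~\ref{lem:couple} gives $\opt\in H$. By~\eqref{eq:couple}, each $\eta\in H$ satisfies $\opt\le e_0+DR^2\eta$. Hence $\sigma=\max\{e_0/R,\inf H\}$ satisfies $\sigma\le\opt\le(R+DR^2)\sigma$.

Eliminate the quantifiers for each row and column separately, and then eliminate $\Pi$. For fixed $r$ this takes polynomial time, and it describes $H$ by univariate integer polynomials. The number $\inf H$ is $0$, $1$, or a root of one of the nonzero polynomials. By root isolation we can decide whether $\sigma=0$, and otherwise compute a rational $\sigma'\in(0,\sigma]$ of polynomial bit length. In the second case, apply Theorem~\ref{thm:main}(b) with $c=3$ and $\epsilon=\sigma'/(D+1)$.
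\end{proof}

\section{Factorizations with linear constraints}

Both lower bounds go through a problem in which the factors may be constrained.

\begin{definition}
A {\em constrained instance of size $k$} consists of rational linear maps $\cL,\cL':\Sym^k\to\R^\ell$ and $\Phi,\Psi:\Sym^k\to\R^{k\times k}$, rational vectors $g_1,\dots,g_n,g'_1,\dots,g'_m\in\R^\ell$, and a nonnegative rational $n\times m$ matrix $E$.

A {\em $\gamma$-solution} consists of matrices $0\preceq W_i,W'_j\preceq2I$ with $\|\cL(W_i)-g_i\|_\infty\le\gamma$ and $\|\cL'(W'_j)-g'_j\|_\infty\le\gamma$. Its {\em error} is $\max_{i,j}|E_{ij}-\ip{\Phi(W_i)}{\Psi(W'_j)}|$. A {\em proper solution} is a $0$-solution in which all $\Phi(W_i)$ and $\Psi(W'_j)$ have spectral norm at most $1$.
\end{definition}

\begin{theorem}\label{thm:simulate}
Suppose we are given a constrained instance of size $k$, an integer $r\ge18k$ in unary, and a rational $\gamma\in(0,1)$. Let $K$ bound $r$, $\ell$ and the absolute values of all numbers in the instance. In polynomial time one can construct a nonnegative rational matrix $M$ with $\|M\|_\infty\le(K/\gamma)^{O(1)}$ such that:
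\begin{enumerate}
\item If there is a proper solution of error at most $\eta$, then $\opt_r(M)\le2\eta$.
\item If $\opt_r(M)\le3$, then there is a $\gamma$-solution of error at most $\opt_r(M)/2+\gamma$.
\end{enumerate}
\end{theorem}

The proof uses a stability lemma. Let $\theta>0$ be smaller than a sufficiently large constant power of $1/K$. In this section, $\approx$ means equality up to an entrywise error of $K^{O(1)}\theta^{\Omega(1)}$. We chain only a bounded number of such estimates, and sum only $K^{O(1)}$ of them at a time, so the constants stay absolute. For $S\subseteq[r]$, let $J_S\in\Sym^r_+$ have ones on $S\times S$ and zeros elsewhere. We repeatedly use the inequality $Z_{ab}^2\le Z_{aa}Z_{bb}$ for PSD matrices $Z$.

\begin{lemma}\label{lem:rigid}
Let $\mathcal A,\mathcal B\subseteq\Sym^r_+$ be families with entries bounded by $K^{O(1)}$, both containing $J_{\{1\}},\dots,J_{\{r\}}$ and $J_{[r]}$. Suppose that matrices $\tilde A,\tilde B\in\Sym^r_+$, indexed by these families, satisfy $|\ip{\tilde A}{\tilde B}-\ip AB|\le\theta$. Then after a change of basis the following hold, and they also hold with the two families exchanged.
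\begin{enumerate}
\item If $Z\succeq0$ and $\ip Z{\tilde B}\le K^{O(1)}$ for all $B\in\mathcal B$, then $\tr Z\le K^{O(1)}$.
\item $\diag\tilde A\approx\diag A$ for every $A\in\mathcal A$.
\item $\tilde A\approx A$ for every $A\in\mathcal A$ of the form $J_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_a$ and $Q_a$ be the matrices assigned to $J_{\{a\}}$ in the first and second family. Change basis so that $Q_0=\sum_{a=1}^rQ_a$ is an orthogonal projection. If $\lambda_a$ is the largest eigenvalue of $Q_a$, then $Q_a\preceq\lambda_aQ_0$. Therefore
\[
1-\theta\le\ip{P_a}{Q_a}\le\lambda_a\ip{P_a}{Q_0}\le\lambda_a(1+r\theta),
\]
and $\lambda_a\ge1-(r+1)\theta$. But $\sum_a\lambda_a\le\sum_a\tr Q_a=\operatorname{rank}Q_0\le r$. It follows that $Q_0=I$, and that all the remaining eigenvalues of the $Q_a$ sum to at most $r(r+1)\theta$. Thus $Q_a\approx q_aq_a^T$ for vectors with $\sum_aq_aq_a^T\approx I$. The square matrix with columns $q_a$ has singular values $\approx1$, so it is $\approx$ an orthogonal matrix. After an orthogonal change of basis, $Q_a\approx J_{\{a\}}$.

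Since $\tr Z=\sum_a\ip Z{Q_a}$, statement 1 holds. It bounds every $\tilde A$, so $\tilde A_{aa}\approx\ip{\tilde A}{Q_a}\approx A_{aa}$, which is statement 2. In particular $P_a\approx J_{\{a\}}$, because $P_a$ is PSD. Hence $\sum_aP_a\succeq I/2$, and statements 1 and 2 follow with the families exchanged.

Let $P,Q$ be the two matrices assigned to $J_{[r]}$. Their diagonal entries are $\approx1$, so all their entries have absolute value at most $1$, up to the allowed error. Since $\sum_{a,b}P_{ab}Q_{ab}\approx r^2$, each term is $\approx1$, and $P_{ab}\approx Q_{ab}\approx\pm1$. Change basis by a diagonal sign matrix so that $P_{1a}\approx1$ for all $a$. This preserves what we have proved. In a Gram representation of $P$, every vector is now $\approx$ the first one. Thus $P\approx Q\approx J_{[r]}$.

Finally, let $A=J_S$. By statement 2, the entries of $\tilde A$ are $\approx0$ outside $S\times S$, and at most $1$ inside it, up to the allowed error. Their sum is $\approx\ip{\tilde A}Q\approx|S|^2$. So $\tilde A\approx J_S$. The same argument applies to $\mathcal B$.
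\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulate}]
We first pass to matrices with unit diagonal. For a square matrix $Z$, put
\[
\Gamma(Z)=\begin{pmatrix}I&Z\\Z^T&I\end{pmatrix},
\]
which is PSD exactly when $\|Z\|_{sp}\le1$. Let $h=6k$ and define the $h\times h$ matrices
\[
C(W)=\Gamma(I-W)\oplus I_{2k}\oplus\Gamma(\Phi(W)),\qquad
C'(W')=I_{2k}\oplus\Gamma(I-W')\oplus\Gamma(\Psi(W')).
\]
They are PSD for a proper solution, and they always satisfy
\begin{equation}\label{eq:offset}
\ip{C(W)}{C'(W')}=h+2\ip{\Phi(W)}{\Psi(W')} .
\end{equation}

For any $C\in\Sym^h$, let $W(C)$ be $I$ minus the symmetric part of the $k\times k$ block of $C$ in position $(1,2)$. Write the conditions
\begin{equation}\label{eq:linear}
C=C(W(C)),\qquad\cL(W(C))=g_i
\end{equation}
entry by entry, as equations $\ip{H_s}C=t_{is}$ with $H_s\in\Sym^h$. The matrices $H_s$ do not depend on $i$. Add a large multiple of $I$ to each $H_s$, and the same multiple of $h$ to $t_{is}$. This changes nothing for matrices with unit diagonal. We may therefore assume that $H_s\succeq0$ and $t_{is}\ge0$, with all numbers bounded by $K^{O(1)}$. Define $H'_s$ and $t'_{js}$ in the same way for the columns.

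\medskip\noindent{\em Construction.}
Let $V_1,V_2,V_3$ be the first three blocks of $h$ coordinates in $[r]$. Both families $\mathcal A$ and $\mathcal B$ contain $J_S$ for all singletons $S$, for $S=[r]$, and for the triples $S=\{a,h+a,2h+a\}$ with $a\in[h]$. In addition:
\begin{itemize}
\item $\mathcal A$ contains $J_S$ for all pairs $S\subseteq V_1$, and each $H'_s$ placed on $V_3\times V_3$;
\item $\mathcal B$ contains $J_S$ for all pairs $S\subseteq V_3$, and each $H_s$ placed on $V_1\times V_1$.
\end{itemize}
The intended factors for $i\in[n]$ and $j\in[m]$ have the following forms, padded with zeros to size $r$:
\[
X(C)=\begin{pmatrix}C&-C&0\\-C&C&0\\0&0&0\end{pmatrix},\qquad
Y(C')=\begin{pmatrix}0&0&0\\0&C'&-C'\\0&-C'&C'\end{pmatrix}.
\]
Note that $\ip{X(C)}{Y(C')}=\ip C{C'}$. For $B\in\mathcal B$, let $t_i(B)=1$ if $B$ comes from a singleton in $V_1\cup V_2$, let $t_i(B)=t_{is}$ if $B$ comes from $H_s$, and let $t_i(B)=0$ otherwise. Then $\ip{X(C)}B=t_i(B)$ for every $C$ satisfying~\eqref{eq:linear}. Define $t'_j(A)$ for $A\in\mathcal A$ symmetrically.

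The matrix $M$ has rows indexed by $[n]$ and $\mathcal A$, and columns indexed by $[m]$ and $\mathcal B$. With $\tau=3/\theta$, its entries are
\[
M_{ij}=h+2E_{ij},\qquad M_{iB}=\tau\,t_i(B),\qquad M_{Aj}=\tau\,t'_j(A),\qquad M_{AB}=\tau^2\ip AB .
\]
Given a proper solution, use the factors $X(C(W_i))$, $Y(C'(W'_j))$, $\tau A$ and $\tau B$. They reproduce the last three kinds of entries exactly, and~\eqref{eq:offset} proves statement 1.

\medskip\noindent{\em Recovering a solution.}
Suppose $\opt_r(M)\le3$, and write optimal factors as $X_i$, $Y_j$, $\tau\tilde A$ and $\tau\tilde B$. The hypothesis of Lemma~\ref{lem:rigid} holds, and we apply its change of basis to all factors. We also have $|\ip{X_i}{\tilde B}-t_i(B)|\le\theta$, and similarly for $Y_j$. So all of $X_i,Y_j,\tilde A,\tilde B$ are bounded by $K^{O(1)}$.

We claim that $\tilde B\approx B$ also when $B$ comes from $H_s$. The diagonal is correct by the lemma, so the entries of $\tilde B$ outside $V_1\times V_1$ are $\approx0$. For a pair $S=\{a,b\}\subseteq V_1$ we have $J_S\in\mathcal A$, so $\ip{J_S}{\tilde B}\approx\ip{J_S}B$. This gives $\tilde B_{ab}\approx B_{ab}$ and proves the claim. Hence $\ip{X_i}B\approx t_i(B)$ for every $B\in\mathcal B$.

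Let $\zeta_1,\dots,\zeta_r$ be Gram vectors of $X_i$. The singletons give $\|\zeta_a\|_2\approx1$ for $a\in V_1\cup V_2$, and $\zeta_a\approx0$ otherwise. The triples then give $\zeta_{h+a}\approx-\zeta_a$ for $a\in[h]$. So $X_i\approx X(C_i)$, where $C_i\succeq0$ is the block of $X_i$ on $V_1\times V_1$, and its diagonal entries are $\approx1$. The values $\ip{H_s}{C_i}\approx t_{is}$ show that $W_i=W(C_i)$ satisfies $C_i\approx C(W_i)$ and $\cL(W_i)\approx g_i$.

Since $\Gamma(I-W_i)$ is $\approx$ a PSD matrix, truncating the eigenvalues of $W_i$ to $[0,2]$ preserves these estimates. Obtain $W'_j$ from $Y_j$ in the same way. By~\eqref{eq:offset},
\[
\ip{X_i}{Y_j}\approx h+2\ip{\Phi(W_i)}{\Psi(W'_j)} .
\]
All estimates are uniform in $i$ and $j$. Taking $\theta$ to be a sufficiently large constant power of $\gamma/K$ proves statement 2 and the bound on $\|M\|_\infty$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:eth} and~\ref{thm:three}}

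\subsection{The cost of ratio $c$}

\begin{lemma}\label{lem:packing}
There is an absolute constant $a_1>0$ such that the following holds. Let $t\ge3$, let $1/\mu$ be a positive integer, and let $2N\le\exp(a_1\mu^2t^2)$. In time $(t/\mu)^{O(t^2)}\poly(N)$ one can construct rational orthogonal $t\times t$ matrices $Q_1,\dots,Q_N$, of bit length $\poly(t,\log(1/\mu))$, with $|\ip{Q_v}{Q_w}|\le\mu t$ for all $v\ne w$.
\end{lemma}

\begin{proof}
We use concentration of measure on $SO(t)$~\cite[Theorem 5.17]{Meckes}. If $F$ is $1$-Lipschitz in the Frobenius norm and $Q$ is Haar distributed, then $\Pr(|F(Q)-\mathbb EF|\ge s)\le2\exp(-4a_1ts^2)$, for an absolute constant $a_1>0$. Apply this to $F(Q)=\ip Q{Q_v}/\sqrt t$, which has mean zero, with $s=\mu\sqrt t/2$. By a union bound, given fewer than $N$ orthogonal matrices $Q_v$, some orthogonal $Q$ has $|\ip Q{Q_v}|\le\mu t/2$ for all of them.

Write $Q$ as a product of at most $t$ reflections $I-2ww^T/(w^Tw)$. Scale and round each $w$ to an integer vector with entries $O(t^2/\mu)$. This moves the product by at most $\mu/2$ in spectral norm, and so moves each $\ip Q{Q_v}$ by at most $\mu t/2$. We can therefore choose the matrices greedily, searching all $(t/\mu)^{O(t^2)}$ such rational products at each step.
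\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
We reduce from positive 1-in-3 SAT~\cite{Schaefer}. The input is a collection of triples of $N$ Boolean variables, and exactly one variable in each triple must be true. The standard reduction from 3SAT is linear in the length of the formula, which is at most cubic in its number of variables. So ETH rules out time $2^{O(N^{1/4})}$.

\medskip\noindent{\em Parameters.}
Let $a_2>0$ be a small absolute constant. Choose the least $r$ with $a_2r^2/c(r)^2\ge\log N$. Put
\[
t=\lfloor r/216\rfloor,\qquad k=12t,\qquad\mu=1/(100c).
\]
If $a_2$ is small enough and $N$ is large, Lemma~\ref{lem:packing} supplies a matrix $Q_v$ for every variable $v$. Since $r$ is minimal and $c$ is nondecreasing, $r^2/c^2\le(2/a_2)\log N$. The hypothesis on $c$ gives $\log r\le a^2r^2/c^2$. For a sufficiently small $a$ we thus have
\begin{equation}\label{eq:params}
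r\le N^{1/10},\qquad 2^{ar^2/c^2}\le N^{1/10}.
\end{equation}

\medskip\noindent{\em Selectors.}
A {\em selector} for an orthogonal $t\times t$ matrix $Q$ is a PSD matrix of the form
\[
\begin{pmatrix}pI&Z\\Z^T&pI\end{pmatrix}\oplus\begin{pmatrix}p'I&Z'\\Z'^T&p'I\end{pmatrix},
\qquad\text{with}\quad p+p'=1,\quad Z+Z'=Q .
\]
We read $p,p',Z,Z'$ from fixed entries of the matrix. The displayed requirements are then linear equations, and $Q$ occurs only on their right sides. Call $\sigma=p-p'$ the {\em value} of the selector and $Z-Z'$ its {\em output}. The selectors $\Gamma(Q)\oplus0$ and $0\oplus\Gamma(Q)$ have values $\pm1$, outputs $\pm Q$, and spectral norm $2$.

Suppose that a PSD matrix satisfies the selector equations to within $\gamma$. Then $p,p'\ge0$ and $|\sigma|\le1+\gamma$. For some $\gamma'=O(t\gamma)$ with $\gamma'\ge\gamma$, we also have
\[
\|Z\|_{sp}\le p+\gamma',\qquad\|Z'\|_{sp}\le p'+\gamma',\qquad\|Z+Z'-Q\|_{sp}\le\gamma' .
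\]
For a unit vector $y$, it follows that $Zy\cdot Qy\ge1-p'-2\gamma'\ge p-3\gamma'$. Hence, when $\gamma'\le1$,
\[
\|Zy-pQy\|_2^2\le(p+\gamma')^2-2p(p-3\gamma')+p^2=O(\gamma').
\]
The same holds for $Z'$ and $p'$. So the output is within $O(\sqrt{t\gamma})$ of $\sigma Q$ in spectral norm.

\medskip\noindent{\em The instance.}
There is a column for each variable $v$. Its equations say that the first $4t\times4t$ diagonal block of $W'_v$ is a selector for $Q_v$, and $\Psi$ returns the output of this selector. There is a row for each triple $i=\{v_1,v_2,v_3\}$. Its equations say that the three diagonal blocks of $W_i$ are selectors for $Q_{v_1},Q_{v_2},Q_{v_3}$, and that their values sum to $-1$. The map $\Phi$ returns $1/t$ times the sum of the three outputs. Both maps are padded with zeros. Let $E_{iv}=1$ if $v\in i$, and $E_{iv}=0$ otherwise.

Apply Theorem~\ref{thm:simulate} with $\gamma$ a sufficiently large constant power of $1/r$. It gives a matrix $M$ of length $\poly(N)$ with $\|M\|_\infty\le r^{O(1)}$.

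If there is a satisfying assignment, use selectors of value $+1$ for true variables and $-1$ for false ones. Since $\ip{Q_v}{Q_v}=t$, this is a proper solution of error at most $3\mu$. Thus $\opt_r(M)\le6\mu$.

Conversely, suppose $\opt_r(M)<1/6$. Then there is a $\gamma$-solution of error at most $1/10$. Let $\sigma_v$ be the value of the selector in column $v$, and let $\sigma_{iv}$ be the value of the selector for $v$ in row $i$. For $v\in i$, the estimate on outputs gives
\[
\sigma_{iv}\sigma_v\ge1-\tfrac1{10}-2\mu(1+\gamma)^2-O(\sqrt{t\gamma})\ge\tfrac45 .
\]
So $\sigma_{iv}$ has the same sign as $\sigma_v$, and $3/4\le|\sigma_{iv}|\le1+\gamma$. The three values in row $i$ sum to within $\gamma$ of $-1$, so exactly one of them is positive. Declaring $v$ true when $\sigma_v>0$ satisfies every triple.

Finally, run the supposed algorithm with $\epsilon=r^{-O(1)}$ chosen so that $\epsilon\|M\|_\infty\le1/20$. On satisfiable instances its error is at most $6\mu c+1/20<1/6$. On unsatisfiable instances its error is at least $1/6$. By~\eqref{eq:params}, the construction takes time $2^{O(r^2\log r)}\poly(N)\le2^{O(N^{1/4})}$, and the algorithm takes time $N^{O(N^{1/10})}$. This contradicts ETH.
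\end{proof}

\subsection{The threshold for fixed $r$}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. In the $u$-fold repeated game, one player receives $u$ independent random clauses, and the other receives a random variable from each of them. The first player answers with a satisfying assignment for each clause, and the second with a bit for each variable. They win if their answers agree in all $u$ positions. By Feige~\cite{Feige} and Raz~\cite{Raz}, there is a constant $a_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which, for every $u$, the players win with probability at most $2^{-a_0u}$.

Color the variables greedily with $11$ colors, so that variables sharing a clause have different colors. The {\em type} of a variable is its color. The type of a clause is the list of the colors and signs of its literals. A {\em label} for a clause is its type together with one of its seven satisfying assignments. A label for a variable is its type together with a bit. Types and labels of $u$-tuples are defined coordinatewise.

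Each player has at most $k=(7\cdot22^3)^u$ labels in all, and we index them by elements of $[k]$. Choose $u$ as large as possible subject to $18k\le r$. Let $G$ be the $k\times k$ zero-one matrix that has a $1$ for a pair of labels exactly when, in every position, the color of the variable occurs in the clause and receives the same bit in both labels. For two questions that are asked together, $G$ records whether the answers win.

Form a constrained instance whose rows are the $u$-tuples of clauses and whose columns are the $u$-tuples of variables. For each type, $\cL(W)$ records the sum of the diagonal entries of $W$ over the labels of that type. The vector $g_i$ is the indicator of the type of $i$. Define $\cL'$ and $g'_j$ in the same way. Put
\[
\Phi(W)=\Diag(G^T\diag W),\qquad\Psi(W')=\Diag(\diag W'),
\]
so that $\ip{\Phi(W)}{\Psi(W')}=(\diag W)^TG\diag W'$. Let $E_{ij}=3/2$ if the questions $i$ and $j$ can be asked together, and $E_{ij}=1/2$ otherwise. Apply Theorem~\ref{thm:simulate} with $\gamma=r^{-3}$. This gives $M$ with $\|M\|_\infty\le r^{O(1)}$, in polynomial time for fixed $r$.

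A satisfying assignment chooses a label for every question. Let $W_i$ and $W'_j$ have a single nonzero entry, a $1$ on the diagonal at that label. Every inner product $\ip{\Phi(W_i)}{\Psi(W'_j)}$ is then $0$ or $1$, and it is $1$ whenever $E_{ij}=3/2$. This is a proper solution of error $1/2$, so $\opt_r(M)\le1$.

Now suppose that the players win with probability at most $2^{-a_0u}$. In any $\gamma$-solution, the diagonal of $W_i$, restricted to the labels, is within $O(k\gamma)$ in $\ell_1$ norm of a probability distribution on the labels of the type of $i$. The same is true of $W'_j$. If the players answer according to these distributions, then on some pair $i,j$ with $E_{ij}=3/2$ they win with probability at most $2^{-a_0u}$. So the error is at least $3/2-2^{-a_0u}-O(k\gamma)$. Theorem~\ref{thm:simulate} gives
\[
\opt_r(M)\ge3-2\cdot2^{-a_0u}-O(r^{-2}).
\]
Since $u=\Theta(\log r)$, this is at least $3-r^{-a}$ for a suitable $a>0$ and all large $r$.
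\end{proof}

\section{Open Questions}

Theorems~\ref{thm:main} and~\ref{thm:eth} differ by a factor of $\log c$ in the top exponent. A similar logarithm appears in Alon's bound on the rank of perturbed identity matrices~\cite{Alon}. Can it be removed here?

For large fixed $r$, and assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial time ratio is $3-r^{-\Theta(1)}$. Our reductions say nothing about small $r$. In particular, we do not know whether $\opt_2(M)$ can be approximated arbitrarily well in polynomial time.

Basu, Dinitz and Li also asked about error measured in induced norms. In the noiseless case this follows from Theorem~\ref{thm:main}(b), because $\epsilon$ may be exponentially small. With noise, our argument depends on checking the error one entry at a time, and it does not give a ratio independent of $n$ and $m$ for those norms.

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. {\em Combin. Probab. Comput.} 18, 2009.

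\bibitem{ABH} P.~Anderson, A.~Bakshi and S.~B.~Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. {\em STOC}, 2012.

\bibitem{BHI} M.~B\u{a}doiu, S.~Har-Peled and P.~Indyk. Approximate clustering via core-sets. {\em STOC}, 2002.

\bibitem{Ban} F.~Ban, V.~Bhattiprolu, K.~Bringmann, P.~Kolev, E.~Lee and D.~P.~Woodruff. A PTAS for $\ell_p$-low rank approximation. {\em SODA}, 2019.

\bibitem{Barvinok} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. {\em Int. Math. Res. Not.}, 2014.

\bibitem{BDL} A.~Basu, M.~Dinitz and X.~Li. Computing approximate PSD factorizations. arXiv:1602.07351, 2016.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.

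\bibitem{BDP} J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. {\em Math. Program.} 153, 2015.

\bibitem{CIK} S.~Chandran, D.~Issac and A.~Karrenbauer. On the parameterized complexity of biclique cover and partition. {\em IPEC}, 2016.

\bibitem{Chierichetti} F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy and D.~P.~Woodruff. Algorithms for $\ell_p$ low-rank approximation. {\em ICML}, 2017.

\bibitem{CKM} A.~Cortinovis, D.~Kressner and S.~Massei. On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices. {\em Linear Algebra Appl.} 593, 2020.

\bibitem{survey} H.~Fawzi, J.~Gouveia, P.~A.~Parrilo, R.~Z.~Robinson and R.~R.~Thomas. Positive semidefinite rank. {\em Math. Program.} 153, 2015.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM} 45, 1998.

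\bibitem{GS} N.~Gillis and Y.~Shitov. Low-rank matrix approximation in the infinity norm. arXiv:1706.00078, 2017.

\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas. Lifts of convex sets and cone factorizations. {\em Math. Oper. Res.} 38, 2013.

\bibitem{GRT} J.~Gouveia, R.~Z.~Robinson and R.~R.~Thomas. Worst-case results for positive semidefinite rank. {\em Math. Program.} 153, 2015.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. {\em J. Comput. System Sci.} 62, 2001.

\bibitem{MW} A.~V.~Mahankali and D.~P.~Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. {\em SODA}, 2021.

\bibitem{Meckes} E.~S.~Meckes. {\em The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

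\bibitem{Moitra} A.~Moitra. An almost optimal algorithm for computing nonnegative rank. {\em SODA}, 2013.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. {\em SIAM J. Comput.} 27, 1998.

\bibitem{Schaefer} T.~J.~Schaefer. The complexity of satisfiability problems. {\em STOC}, 1978.

\bibitem{Shitov17} Y.~Shitov. The complexity of positive semidefinite matrix factorization. {\em SIAM J. Optim.} 27, 2017.

\bibitem{Shitov18} Y.~Shitov. Matrices of bounded psd rank are easy to detect. {\em SIAM J. Optim.} 28, 2018.

\bibitem{Stark} C.~J.~Stark. Learning optimal quantum models is NP-hard. arXiv:1510.02800, 2015.

\end{thebibliography}

\end{document}
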